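# Sharp Storage Capacity of Vector-Neuron Memory with Noisy Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Potts-glass neural network (PGNN) and the parametrical neural network (PNN-2) with $N$ neurons, $q$ frequencies, $p$ random patterns and Hebb interconnections. The input has random frequency errors at a fixed rate $b\in(0,1)$ and phase errors at a fixed rate $a<1/2$. The known capacity estimate carries the factor $(1-2a)^2(1-b)^2$. We let neurons fall silent for one step. For $q\to\infty$, $q\le N$, a given pattern is then restored almost completely up to $p\sim Nq^2(1-b)/(2\ln q)$, and exactly if $p$ is also below $Nq^2/(4\ln Nq)$. For $q\le N^{1-\kappa}$, $\kappa>0$, both thresholds are optimal among all adaptive dynamics with bounded signals, $q^{o(1)}$ updates per neuron and Gaussian reading noise of size $q^{-o(1)}$. Optimality of the second threshold also requires $\ln N=q^{o(1)}$.

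## I. Introduction

A Hopfield network of $N$ binary neurons holds about $0.14N$ patterns according to the replica method [1]. If recall has to be exact, it holds $N/(2\ln N)$ patterns [2], and iterating the dynamics corrects errors at loads of this order [3]. Neurons with $q$ states do much better. Kanter [4] found a gain of order $q^2$ for PGNN, and the replica analysis of Kropff and Treves [5] corrected it to order $q^2/\ln q$ for large $q$. Rigorous bounds for fixed $q$ were given in [6], [7].

Kryzhanovsky, Litinskii and Mikaelian [8] treated PGNN and PNN-2 in a common vector formalism. For exact recognition of a distorted pattern in one step they obtained
$$p_{PGNN}=\frac{Nq(q-1)}{4\ln N}\Big(1-\frac{qb}{q-1}\Big)^2,\qquad p_{PNN}=\frac{Nq^2}{2\ln N}(1-2a)^2(1-b)^2. \tag{1}$$
Thus an input with 90% frequency noise costs a factor of 100 in capacity. It is natural to ask how much of this loss is forced by the Hebb interconnections, and how much is due to the dynamical rule.

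In this paper we answer the question for large $q$. Put $d=q-1$ for PGNN and $d=q$ for PNN-2, and let
$$p_1=\frac{Nqd\,(1-b)}{2\ln q},\qquad p_2=\frac{Nqd}{4\ln(Nq)}. \tag{2}$$
In Section III we keep the interconnections and put one filtering step before the usual rule. For $q\le N$, recognition is then exact below $\min(p_1,p_2)$. If $q\to\infty$, the fraction of errors vanishes below $p_1$. So the phase noise costs nothing, and the frequency noise enters only to the first power.

In Section IV we prove matching upper bounds for $q\to\infty$, $q\le N^{1-\kappa}$. The bound $p_2$ also needs $\ln N=q^{o(1)}$. These bounds allow bounded analog signals, any order of updates, and a central controller with unlimited memory and computing power. They assume at most $q^{c}$ updates per neuron and Gaussian reading noise of size at least $q^{-c}$, for a small $c>0$.

Optimality within broad classes of algorithms has been studied for estimation with Gaussian or rotationally invariant matrices [9]–[12]. Those results do not cover our setting, where the noise consists of the other discrete patterns and the alphabet grows with $N$. Our main tool is Lemma 4. It shows that the useful signal at a neuron cannot be distinguished from a slight bias in the other stored patterns.

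**Note.** Silencing unreliable neurons was proposed for binary networks by Meilijson and Ruppin [13], and sparse Potts networks have a quiescent state [5]. The uniform control of small perturbations in Lemma 2 follows the strategy of Komlós and Paturi [3]. Section IV-D uses the planting method, as in [14].

## II. Vector-neuron networks

### A. Vector formalism

The states of a neuron form a set $S$ of unit vectors in a $d$-dimensional space, where $q\ge2$. For PNN-2 they are $\pm e_l$, $l=1,\dots,q$. For PGNN they are the normalized Potts vectors $\sqrt{q/(q-1)}\,(e_l-q^{-1}\mathbf 1)$, which span a hyperplane of $\mathbb R^q$. In both models we call $l$ the *frequency*.

Put $g=q/d\in[1,2]$, and let $^+$ denote transposition. If $\omega$ is uniform on $S$ and $s\ne s'$ are states, then
$$E\omega=0,\quad E\omega\omega^+=I/d,\quad E|\omega\cdot s|\le 2/q,\quad s\cdot s'\le1-g,\quad |S|\le 2d. \tag{3}$$
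States with different frequencies have scalar product $O(1/q)$.

The patterns $\xi^1,\dots,\xi^p$ are independent and uniform on $S^N$. The pattern to be recognized is $\xi=\xi^1$. The interconnections and local fields are
$$T_{ij}=(1-\delta_{ij})\sum_{\mu}\xi_i^\mu\xi_j^{\mu+},\qquad h_i(x)=\frac1N\sum_jT_{ij}x_j=\frac{\xi_i}{N}\sum_{j\ne i}\xi_j\cdot x_j+r_i(x).$$
The first term on the right is the *useful signal*. The term $r_i(x)$ comes from the patterns $\mu\ge2$ and is the *internal noise*. We call $s\cdot h_i$ the *amplitude* of the state $s$.

The input $\tilde\xi$ is obtained from $\xi$ independently at each neuron. With probability $b$ the frequency is replaced by a uniformly chosen different one. In PNN-2 the sign is, independently, reversed with probability $a$. The numbers $a\in[0,1/2)$ and $b\in(0,1)$ are fixed. Let $A$ be the set of neurons whose frequency was not changed, and put
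$$\beta=1-b,\qquad m=E\,\xi_i\cdot\tilde\xi_i,\qquad \lambda=Nqd/p.$$
Thus $m=(1-2a)(1-b)$ for PNN-2 and $m=1-qb/(q-1)$ for PGNN. We assume that $m$ is at least a positive constant. This is automatic except for PGNN with small $q$.

All limits are taken as $N\to\infty$, with $q$ and $p$ depending on $N$. "With high probability" means with probability tending to one. Throughout, $\eta\in(0,1)$ is fixed, and $c,C$ denote positive constants.

### B. Retrieval procedures

A *$(K,\tau)$-procedure* is run by a controller that knows the input and the parameters of the model. Initially all signals $x_j$ are zero. The controller repeatedly performs one of two operations:

- it sets the signal of one neuron to any vector of length at most one;
- it reads the field of one neuron and obtains $h_i(x)+\tau z$, where $z$ is a fresh standard Gaussian vector.

Each neuron is set at most $K$ times and read at most $K$ times. At the end the controller outputs $\hat\xi\in S^N$. Its choices may be randomized and may depend in any measurable way on all earlier readings. The rules of [8], applied in parallel or sequentially, are procedures of this kind.

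## III. Network with filtered input

### A. Dynamical rule

At the first step all neurons emit the input and read their fields. The *candidates* of neuron $i$ are the states with the same frequency as $\tilde\xi_i$. There is one candidate in PGNN, and there are two opposite ones in PNN-2. If the amplitude of a candidate exceeds $m/2$, the neuron emits that candidate. Otherwise it emits zero.

At every later step all neurons read their fields, and then each emits a state of maximal amplitude. This is the usual rule.

The first step tests a single frequency, which is much easier than finding the right frequency among $q$. It silences the corrupted neurons and repairs the signs. The useful signal becomes $\beta$, and the variance of the internal noise is multiplied by $\beta$. The squared signal-to-noise ratio therefore rises from about $m^2\lambda$ to $\beta\lambda$. We now make this precise.

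In this section $q\le N$, and one of the following holds:

- **(H1)** $q\to\infty$, $\ p\le(1-\eta)p_1$, and $0\le\tau\le1/\ln q$;
- **(H2)** $p\le(1-\eta)\min(p_1,p_2)$, and $0\le\tau\le1/\ln N$.

Let $\lambda_0$ be the value of $\lambda$ at the stated upper bound for $p$. In both cases
$$\lambda\ge\lambda_0\to\infty,\qquad \lambda_0=O(\ln N),\qquad \tau=O(1/\lambda_0),\qquad \ln q\le(1-\eta)\beta\lambda_0/2. \tag{4}$$
Under (H2) we also have $\ln(Nq)\le(1-\eta)\lambda_0/4$.

### B. Internal noise

**Lemma 1.** Let $x$ and $v$ be deterministic, with $|x_j|\le1$ and $\|x\|^2\le\gamma N$. Let $\gamma$, $|v|$ and $t$ lie between positive constants. Then
$$\Pr\{v\cdot r_i(x)\ge t\}\le\exp\Big(-(1-o(1))\frac{t^2\lambda_0}{2\gamma g|v|^2}\Big).$$

*Proof.* We have $v\cdot r_i=N^{-1}\sum_{\mu\ge2}(v\cdot\xi_i^\mu)M_\mu$, where $M_\mu=\sum_{j\ne i}\xi_j^\mu\cdot x_j$. Replace $M_\mu$ by zero when $|M_\mu|>\sqrt N\ln N$. By Hoeffding's inequality this changes the sum with probability at most $2pe^{-(\ln N)^2/2}$. This is negligible, since $p\le N^3$ and $\lambda_0=O(\ln N)$.

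The new summands are independent, centered, and bounded by $C\ln N/\sqrt N=o(1/\lambda_0)$. By (3) their total variance is at most $p\gamma|v|^2/(Nd^2)\le\gamma g|v|^2/\lambda_0$. Bernstein's inequality gives the claim. ∎

The actual signals depend on the stored patterns. The next lemma handles this dependence.

**Lemma 2.** Fix $\varepsilon,c>0$. With high probability the following holds for all integers $1\le k\le Ne^{-c\lambda_0}$. If $x,x'\in(S\cup\{0\})^N$ differ at no more than $k$ neurons, then fewer than $k\sqrt{k/N}$ neurons satisfy
$$\max_{s\in S}|s\cdot(h_i(x)-h_i(x'))|>\varepsilon/2 .$$

*Proof.* Suppose there are $k'=\lceil k\sqrt{k/N}\rceil\le k$ such neurons, and put $f=x-x'$. The useful signal changes by at most $2k/N=o(1)$. Hence some vector $y$ with $k'$ nonzero blocks, all in $\pm S$, satisfies
$$\sum_{\mu\ge2}\sum_{i\ne j}(y_i\cdot\xi_i^\mu)(\xi_j^\mu\cdot f_j)\ge\varepsilon k'N/3 .$$
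Restrict $y$ to a uniformly random set of neurons and $f$ to its complement. On average a quarter of the sum remains. So there are $y,f$ with disjoint supports, of sizes at most $k'$ and $k$, such that
$$\sum_{\mu\ge2}(y\cdot\xi^\mu)(f\cdot\xi^\mu)\ge\varepsilon k'N/12. \tag{5}$$
The number of possible pairs is at most $\exp(Ck\ln(Nq/k))$. This is $\exp(o(\sqrt{kN}))$ uniformly in $k$, because $N/k\ge e^{c\lambda_0}\to\infty$ and $\ln q\le\lambda_0$.

Fix a pair. The variables $X=y\cdot\xi^\mu$ and $Y=f\cdot\xi^\mu$ are independent. Put $\theta=1/(4k)$, so that $|\theta Y|\le1/2$. By (3),
$$E[e^{\theta XY}\mid Y]\le e^{Z},\qquad Z=k'\theta^2Y^2/d\le Y^2/(16k).$$
We have $EY^2\le4k/d$. Hoeffding's bound $\Pr\{|Y|>t\}\le2e^{-t^2/(8k)}$ gives $E\,Y^4e^{Y^2/(16k)}\le Ck^2$. Since $e^Z\le1+Z+Z^2e^Z$, we obtain
$$Ee^{\theta XY}\le1+Ck'/(kd^2).$$
As $p/d^2=gN/\lambda=o(N)$, the probability of (5) is at most
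$$\exp\Big(-\frac{\varepsilon k'N}{48k}+\frac{Cpk'}{kd^2}\Big)\le\exp\Big(-\frac{\varepsilon\sqrt{kN}}{50}\Big).$$
Summing over the pairs and over $k$ completes the proof. ∎

### C. Storage capacity of the filtered network

Condition on $\xi$ and $\tilde\xi$. With high probability $\xi\cdot\tilde\xi=(m+o(1))N$ and $|A|=(\beta+o(1))N$. Let $\xi_A$ equal $\xi$ on $A$ and zero elsewhere. The ideal trajectory is
$$\tilde\xi\ \to\ \xi_A\ \to\ \xi\ \to\ \xi .$$
Fix a small $\varepsilon>0$. Call neuron $i$ *safe* for one of these transitions if, given the ideal signals, it makes the indicated decision even when each amplitude is altered by up to $\varepsilon$. We bound the probability of being unsafe by Lemma 1.

*First transition.* The useful amplitude of a candidate $s$ is $m+o(1)$ if $s=\xi_i$, and is at most zero otherwise. An unsafe neuron therefore has $|s\cdot r_i|\ge m/4$ for a candidate $s$. This has probability at most $e^{-c\lambda_0}$.

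*Second transition.* The useful amplitude of $\xi_i$ exceeds all others by at least $g\beta-o(1)$. An unsafe neuron has $\xi_i\cdot r_i\le-\varepsilon$, or $s\cdot r_i\ge g\beta-4\varepsilon$ for some $s$. Here $\gamma=\beta+o(1)$, so the probability is at most
$$e^{-c\lambda_0}+2q\exp\big(-(1-O(\varepsilon))\beta\lambda_0/2\big).$$
By (4) this is at most $e^{-c\lambda_0}$ with a smaller $c$.

*Third transition, under (H2).* For $s\ne\xi_i$ put $t_s=1-s\cdot\xi_i\ge g$, so that $|s-\xi_i|^2=2t_s$. An unsafe neuron has $(s-\xi_i)\cdot r_i\ge t_s-3\varepsilon$ for some $s$. The probability is at most
$$2q\exp\big(-(1-O(\varepsilon))\lambda_0/4\big)=o(1/N).$$

The noise in one reading alters some amplitude by more than $\varepsilon/2$ with probability at most $4qe^{-\varepsilon^2/(8\tau^2)}\le e^{-\lambda_0}$. Under (H2) this is also $o(1/N)$.

Let $k_t$ be the number of neurons that are off the ideal trajectory after step $t$. Each of them is unsafe, or has such a noisy reading, or is one of the exceptional neurons of Lemma 2. By Markov's inequality and Lemma 2, with high probability $k_1,k_2\le Ne^{-c\lambda_0}$ for some $c>0$.

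Under (H2), with high probability only the exceptional neurons of Lemma 2 contribute during any bounded number of later steps. Then $k_{t+1}/N\le(k_t/N)^{3/2}$ for $t\ge2$. Since $k_2/N\le N^{-c}$, the integer $k_t$ becomes zero after a bounded number of steps. We have proved the following.

**Theorem 1.** *Let $2\le q\le N$, and run the filtered dynamics on PGNN or PNN-2.*

*(a) Under (H1), with high probability at most $Nq^{-c}$ neurons are wrong after two steps, for some $c>0$.*

*(b) Under (H2), with high probability the state equals $\xi$ after a number of steps that does not depend on $N$.*

## IV. Network with arbitrary dynamics

In this section $q\to\infty$ and $q\le N^{1-\kappa}$, where $\kappa\in(0,1/2]$ is fixed. We consider any $(K,\tau)$-procedure with
$$K\le q^{c_0},\qquad\tau\ge q^{-c_0},\qquad\text{where } c_0=\rho/10,\quad\rho=\min(\eta^2/20,\ \kappa/5). \tag{6}$$
A controller can generate extra patterns and add their fields to its readings. It is therefore enough to prove each upper bound at the smallest $p$ in its range. At these values $\lambda\to\infty$, $\lambda=O(\ln N)$ and $\lambda=q^{o(1)}$, and we assume this below. We also condition on the controller's random choices.

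### A. Comparison of two networks

Fix a neuron $i$. Its *row* is the matrix $(T_{ij})_{j\ne i}$. Consider two networks with deterministic interconnections that differ only by a matrix $\Delta$ in this row, and by $\Delta^+$ in the corresponding column.

The *record* of a run is the list of its readings. It determines all the signals. Let $V$ be the sum, over the readings, of the squared difference between the fields in the two networks. Then $V$ is a function of the record, and
$$V\le\frac1{N^2}\sum_{x}|\Delta x|^2+\frac K{N^2}\sum_{e}\|\Delta^+e\|^2. \tag{7}$$
Here $x$ runs over the signals of the other neurons at the at most $K$ readings of $i$. The vector $e$ runs over the at most $K$ signals given to $i$.

**Lemma 3.** Let $P,P'$ be the laws of the record in the two networks. Their total variation distance is at most $\sqrt{E_PV}/(2\tau)$. If $V\le\tau^2$ for every record, then $P(F)^2\le3P'(F)$ for every event $F$.

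*Proof.* By the chain rule, the relative entropy of $P$ with respect to $P'$ is $E_PV/(2\tau^2)$. Pinsker's inequality gives the first claim.

For the second, let $\ell=dP/dP'$. Then $\ell^2e^{-V/\tau^2}$ is the likelihood ratio for the doubled difference of fields, so its $P'$-mean is one. Hence $E_{P'}\ell^2\le3$, and the Cauchy–Schwarz inequality applies. ∎

### B. Masking of the useful signal

Write $\phi_\mu=(\xi_j^\mu)_{j\ne i}$ and $\omega_\mu=\xi_i^\mu$. From now on, sums and products over $\mu$ run over $\mu\ge2$. The row of neuron $i$ is
$$\xi_i\phi_1^++\sum_\mu\omega_\mu\phi_\mu^+ .$$
Let $v$ be the restriction of $\phi_1$ to a set of at least $cN$ neurons, chosen independently of the patterns $\mu\ge2$. Put
$$w_\mu=\frac dp\,\phi_\mu\cdot v,\qquad\bar v=\sum_\mu w_\mu\phi_\mu,\qquad\Gamma=d\sum_\mu w_\mu^2 .$$
Except with probability $q^{-1/3}$,
$$\|\bar v-v\|\le q^{-1/4}\sqrt N,\qquad d\max_\mu|w_\mu|\le N^{-1/3},\qquad\Big\|\sum_\mu\phi_\mu\phi_\mu^+\Big\|\le Nq\ln^2N. \tag{8}$$

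The first bound follows from Markov's inequality, since $E\bar v=(1-1/p)v$ and the total variance of $\bar v$ is at most $dN^2/p=N\lambda/q$. The second follows from $|\phi_\mu\cdot v|\le\sqrt N\ln N$, as in Lemma 1.

For the third we use the matrix Chernoff inequality [15]. It states that a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$, has norm at least $t$ with probability at most $n(eM/t)^{t/R}$. Here $M$ bounds the norm of the mean of the sum, and $t\ge M$. We take $R=N$ and $M=Nq$.

Under (8),
$$\Gamma=\frac{d^2}p\,v\cdot\bar v=(1+o(1))\,\lambda\|v\|^2/N. \tag{9}$$

Now fix the input and all $\phi_\mu$, subject to (8). For $u$ in the convex hull of $\pm S$, define laws on $S$ by
$$\pi_\mu^u(s)=\frac{1+d\,w_\mu\,s\cdot u}{|S|}.$$
The mean of $\pi_\mu^u$ is $w_\mu u$. Let $(D,u)$ denote the random network in which the row of $i$ is $D+\sum_\mu\omega_\mu\phi_\mu^+$, with independent $\omega_\mu\sim\pi_\mu^u$. Interconnections not involving $i$ are unchanged. The true network is $(\xi_i\phi_1^+,0)$.

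The mean row of $(D,u)$ is $D+u\bar v^+$. The next lemma shows that this mean essentially determines the law of the record.

**Lemma 4.** If $\|D+uv^+-D'-u'v^+\|\le\delta\sqrt N$, then the laws of the records in $(D,u)$ and $(D',u')$ are at total variation distance at most
$$C\,\frac K\tau\,\big(\delta+q^{-\kappa/4}\big).$$

*Proof.* Let $\sigma_\mu$ and $\sigma'_\mu$ be the positive and negative parts of $\pi_\mu^{u'}-\pi_\mu^u$. They have the same mass $\theta_\mu$, and $\theta_\mu\le2|w_\mu|$ by (3).

In the network $(D,u)$, overwrite each $\omega_\mu$ independently, with probability $\alpha_\mu=\theta_\mu/(1+\theta_\mu)$, by a sample from $\sigma_\mu/\theta_\mu$. The resulting state $\omega_\mu^*$ has the law
$$\nu_\mu=\frac{\pi_\mu^u+\sigma_\mu}{1+\theta_\mu}=\frac{\pi_\mu^{u'}+\sigma'_\mu}{1+\theta_\mu}. \tag{10}$$
Adjust $D$ so that the mean row stays the same. The row then changes by
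$$\Delta=\sum_\mu\big(\omega_\mu^*-\omega_\mu-E[\omega_\mu^*-\omega_\mu]\big)\phi_\mu^+ .$$

Given $\omega=(\omega_\mu)$, the mean of $\Delta$ is $\bar\Delta=-\sum_\mu\alpha_\mu(\omega_\mu-E\omega_\mu)\phi_\mu^+$. Its terms are independent and centered. Computing the Frobenius norm gives
$$E\|\bar\Delta\|^2\le N\sum_\mu\alpha_\mu^2\le4N\Gamma/d .$$
Next, let $\|x\|^2\le N$ and $|e|\le1$. We have $\sum_\mu|w_\mu|\le\sqrt{p\Gamma/d}\le C\sqrt{Nq}$. Together with (8), this gives
$$E\big[\,|(\Delta-\bar\Delta)x|^2\mid\omega\big]\le4\sum_\mu\alpha_\mu(\phi_\mu\cdot x)^2\le CN^{5/3}\ln^2N,$$
$$E\big[\,\|(\Delta-\bar\Delta)^+e\|^2\mid\omega\big]\le4N\sum_\mu\alpha_\mu\le CN\sqrt{Nq}.$$

Given $\omega$, the run on the original network is independent of the overwriting. These bounds therefore apply to its signals, and (7) yields
$$EV\le CK^2\big(\Gamma/d+N^{-1/4}+\sqrt{q/N}\big)\le CK^2q^{-\kappa/2}.$$
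Apply Lemma 3 given $(\omega,\omega^*)$ and average. The law of the record changes by at most $CKq^{-\kappa/4}/\tau$ in total variation.

Do the same in $(D',u')$, using $\sigma'_\mu$. By (10), the two modified networks can be built from the same $\omega^*$. Their rows then differ exactly by the difference of the mean rows. By (8), its norm is at most $(\delta+2q^{-1/4})\sqrt N$. One more application of (7) and Lemma 3 finishes the proof. ∎

The advantage of a bias is that its likelihood ratio is explicit:
$$L_u=\prod_\mu(1+d\,w_\mu\,\omega_\mu\cdot u).$$
Let $E_0$ be the expectation over uniform $\omega_\mu$. For at most three vectors $u_k$ and bounded real exponents $t_k$,
$$\ln E_0\prod_kL_{u_k}^{t_k}=\frac\Gamma2\Big(\Big|\sum_kt_ku_k\Big|^2-\sum_kt_k|u_k|^2\Big)+o(\Gamma). \tag{11}$$
To see this, expand the $\mu$th factor to second order in $a_k=d\,w_\mu\,\omega_\mu\cdot u_k$. By (3) and (8), $E_0a_k=0$, $E_0a_ka_l=d\,w_\mu^2\,u_k\cdot u_l$, and $E_0|a_k|^3\le N^{-1/3}d\,w_\mu^2$. Summing the logarithms gives (11).

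Apply (11) to $L_uL_{u'}^t$ with small $t$ of either sign, and use Markov's inequality. Under the bias $u$ we obtain
$$\ln L_{u'}=\Gamma\big(u\cdot u'-|u'|^2/2+o(1)\big)\quad\text{with high probability}. \tag{12}$$

### C. Storage capacity for approximate recognition

Let $p=\lceil p_1/(1-\eta)\rceil$, so that $\beta\lambda=(2-2\eta+o(1))\ln q$. Treat the output as one more setting of each neuron. Replacing $K$ by $K+1$ affects only constants.

Put $\varepsilon=\rho/4$ and $k=\lceil Nq^{-\varepsilon}\rceil$. A neuron $j\notin A$ becomes *exposed* when it is first given a signal with $|\xi_j\cdot x_j|>q^{-\varepsilon}$. Let $F_i$ be the event that $i$ is among the first $k$ exposed neurons. We shall show that
$$\Pr F_i\le Cq^{-\rho/2}. \tag{13}$$

Condition on $i\notin A$, on the input and on all $\phi_\mu$, including $\phi_1$. Then $\xi_i$ takes each value with probability at most $1/(q-1)$. Take $v=\xi_A$. Outside an event of probability $O(q^{-1/3})$, condition (8) holds and $\Gamma=(2-2\eta+o(1))\ln q$.

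Stop the procedure as soon as $k$ neurons other than $i$ are exposed. The stopping rule uses only the record and the conditioned data, so Lemmas 3 and 4 apply to the stopped procedure.

Let $\mathcal S$ be the list of states $s$ such that $|s\cdot e|>q^{-\varepsilon}$ for some signal $e$ given to $i$ before the stop. The event $F_i$ implies $\xi_i\in\mathcal S$. By (3), $\sum_s(s\cdot e)^2\le2$, and therefore $|\mathcal S|\le CKq^{2\varepsilon}$.

For each possible value $s$ of $\xi_i$, we follow the probability of $\{s\in\mathcal S\}$ along the chain of networks
$$(s\phi_1^+,0)\ \to\ (sv^+,0)\ \to\ (0,s)\ \to\ (0,0).$$

*First link.* The rows differ by $\Delta=s(\phi_1-v)^+$. At each reading before the stop,
$$|(\phi_1-v)\cdot x|\le k-1+Nq^{-\varepsilon}\le2Nq^{-\varepsilon}.$$
By (6) and (7), $V\le CKq^{-2\varepsilon}+CK^2/N\le\tau^2$. By Lemma 3 and Jensen's inequality, the squared probability in the first network is at most three times the probability in the second.

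*Second link.* Lemma 4 applies with $\delta=0$. The probability changes by at most $Cq^{2c_0-\kappa/4}$.

*Third link.* Put $B=q^{1-\eta/2}$ and $t=\eta/4$. By (11), the probability of $L_s>B$ in the network $(0,s)$ is at most
$$B^{-t}E_0L_s^{1+t}\le q^{-\eta^2/16+o(1)}.$$
Outside this event, probabilities in $(0,s)$ are at most $B$ times those in $(0,0)$.

The network $(0,0)$ does not depend on $s$. In it, the average over $s$ of the probability of $\{s\in\mathcal S\}$ is at most $CKq^{2\varepsilon}/(q-1)$. Combining the three links, the square of the conditional probability of $F_i$ is at most
$$C\big(q^{2c_0-\kappa/4}+q^{-\eta^2/16+o(1)}+q^{c_0+2\varepsilon-\eta/2}\big)\le Cq^{-\rho}.$$
This proves (13).

If at least $k$ neurons become exposed, then $k$ of the events $F_i$ occur. By (13) this has probability at most $CNq^{-\rho/2}/k\le Cq^{-\rho/4}$. Every neuron outside $A$ whose output frequency is correct is exposed. Hence we obtain the following.

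**Theorem 2.** *Let $q\to\infty$, $q\le N^{1-\kappa}$ and $p\ge p_1/(1-\eta)$. For both PGNN and PNN-2, any procedure satisfying (6) repairs, with high probability, at most $Nq^{-c_0}$ of the corrupted frequencies. In particular, at least $(b-o(1))N$ neurons remain wrong.*

### D. Storage capacity for exact recognition

Now let $\ln N=q^{o(1)}$ and $p=\lceil p_2/(1-\eta)\rceil$, so that $\lambda=(4-4\eta+o(1))\ln(Nq)$.

Let $J$ consist of the first $\lfloor N^{1-\eta/2}\rfloor$ neurons outside $A$. With high probability there are that many. Condition on the input, on $A$, on the signs of $\xi$ in PNN-2, and on all patterns outside $J$. The states $\xi_i$, $i\in J$, are then independent. Each is uniform on a set $S_i$ of $q-1$ states with distinct frequencies. Denote the conditional law of the network by $P$.

Take for $v$ the restriction of $\xi$ to the complement of $J$. The weights $w_\mu$ are now fixed, and they are the same for every $i\in J$. By (8) and (9), we may assume that $d\max_\mu|w_\mu|\le N^{-1/3}$ and $\Gamma=(1+o(1))\lambda$.

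Define a *planted law* $P^*$ as follows. Choose $i\in J$ uniformly, put $s=\xi_i$, and choose $s'\in S_i\setminus\{s\}$ uniformly. Draw the states $\omega_\mu$ at neuron $i$ with the bias $u=(s'-s)/2$. Everything else is drawn as under $P$. The density of the planted network with respect to $P$ is
$$\frac1{|J|}\sum_{i\in J}W_i,\qquad W_i=\frac1{q-2}\sum_{s''\in S_i\setminus\{\xi_i\}}L_{(s''-\xi_i)/2},$$
where the ratios in $W_i$ are evaluated at neuron $i$. Under $P$, the $W_i$ are independent and have mean one.

*The two laws are close.* Consider the planted neuron under $P^*$. By (12), with high probability
$$L_{(s'-s)/2}=e^{\lambda/4+o(\lambda)}=(Nq)^{1-\eta+o(1)},\qquad L_{-s/2}=e^{\lambda/8+o(\lambda)}\le N^{1-\eta+o(1)}. \tag{14}$$
For $s''\in S_i\setminus\{s,s'\}$, the planted mean of $L_{(s''-s)/2}/L_{-s/2}$ is $e^{o(\lambda)}$. This follows from (11), because
$$\big|(s'+s''-s)/2\big|^2-\big(\tfrac12+\tfrac12-\tfrac14\big)=o(1).$$
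By Markov's inequality and (14), the planted neuron has $W_i\le H:=N^{1-3\eta/4}$ with high probability. Equivalently,
$$E_P\big[W_i\mathbf 1\{W_i>H\}\big]\to0$$
uniformly in $i$. The average of the variables $W_i\mathbf 1\{W_i\le H\}$ has variance at most $H/|J|\to0$. So the density tends to one in $L^1(P)$, and
$$P\{\hat\xi=\xi\}\le P^*\{\hat\xi=\xi\}+o(1). \tag{15}$$

*The two planted states cannot be told apart.* Under $P^*$, condition on $i$, on all $\phi_\mu$, and on the unordered pair $\{s,s'\}$. Planting does not change the law of the $\phi_\mu$, so (8) holds with high probability. Each state of the pair is equally likely to be $\xi_i$. The two possible networks are
$$\big(s\phi_1^+,\ (s'-s)/2\big)\qquad\text{and}\qquad\big(s'\phi_1^+,\ (s-s')/2\big).$$
For them the matrix in Lemma 4 is $(s-s')(\phi_1-v)^+$, whose norm is at most $2\sqrt{|J|}$. So $\delta=2N^{-\eta/4}$ is admissible. By (6), the laws of the two records are at distance $o(1)$.

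Let $\xi^*$ be $\xi$ with the state of the planted neuron replaced by the other state of the pair. It follows that
$$P^*\{\hat\xi=\xi\}\le P^*\{\hat\xi=\xi^*\}+o(1). \tag{16}$$

*The planted choice cannot be guessed.* Given $\xi$ and $\hat\xi$, at most one of the $|J|(q-2)$ choices of $(i,s')$ gives $\xi^*=\hat\xi$. We pass back to $P$ on the event in (14) and find
$$P^*\{\hat\xi=\xi^*\}\le o(1)+\frac{(Nq)^{1-\eta+o(1)}}{|J|(q-2)}\to0 .$$
Together with (15) and (16), this proves the last theorem.

**Theorem 3.** *Let $\ln N=q^{o(1)}$, $q\le N^{1-\kappa}$ and $p\ge p_2/(1-\eta)$. For both PGNN and PNN-2, and for any procedure satisfying (6), the probability of exact recognition tends to zero.*

### E. Comparison with the one-step estimates

Let $q\to\infty$, $q\le N^{1-\kappa}$, and let $K\to\infty$ with $K=q^{o(1)}$. For $\tau=1/\ln q$, Theorems 1 and 2 show that the best capacity of a $(K,\tau)$-procedure for recognition with $o(N)$ errors is
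$$p_c^{\rm appr}=(1+o(1))\,\frac{Nq^2(1-b)}{2\ln q}. \tag{17}$$
At this load the best attainable fraction of wrong frequencies jumps from $0$ to $b$.

For $\tau=1/\ln N$ and $\ln N=q^{o(1)}$, Theorems 1–3 show that the best capacity for exact recognition is
$$p_c=(1+o(1))\,Nq^2\min\Big\{\frac{1-b}{2\ln q},\ \frac1{4\ln(Nq)}\Big\}. \tag{18}$$
In both cases the reading noise is of smaller order than the internal noise, whose size is $\lambda^{-1/2}$.

For example, let $q=N^{0.4}$ and $b=0.9$. To leading order, (18) is 25 times the PNN-2 estimate in (1) when $a=0$, and 100 times that estimate when $a=1/4$.

For weak input noise the PNN-2 estimate in (1) exceeds $p_2$, so it cannot be attained under the conditions of Theorem 3. That estimate corresponds to one fluctuating amplitude, whereas the neuron compares two. By (17) and (18), PGNN and PNN-2 have the same capacity to leading order.

## V. Conclusions

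The quadratic loss of capacity under input noise is not forced by the Hebb interconnections of a vector-neuron memory. One filtering step removes the dependence on phase noise and leaves at most a linear dependence on frequency noise. Under the conditions of Section IV, no analog, history-dependent or centrally controlled dynamics does better to leading order.

The upper bounds proved here do not cover bounded $q$, the range $q\ge N^{1-o(1)}$, noiseless readings, or an unlimited number of updates.
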